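# How far back can a snapshot see? A phase transition for inferring early adoption in network games

Claude

*Autonomous unpublished manuscript*

**Abstract**—A new behavior spreads through a network coordination game under logit dynamics, and the state is observed once, at time $t$. We ask how large $t$ can be if the share of early adopters in a group of $N$ agents must still be estimated to a small fixed error, in the worst case over networks, pay-offs and initial states. The answer depends on a bound $b$ on the coupling, which is the product of the inverse noise level, the sum of the two coordination pay-offs and the maximum degree. For $b<4$ the horizon is $(\log N)^{\Theta(1)}$. For $b>4$ it is $\Theta(\log\log N)$. Both scales are reached in linear time by simulating the game forward and extrapolating backward. This estimator also reaches times of order $\log\log N$ on every bounded-degree network at every noise level. The limit for $b>4$ is information-theoretic. For suitable pay-offs it already holds on disjoint cliques of polylogarithmic size, each started by a single first mover at an unknown date.

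## I. INTRODUCTION

People often adopt a product or convention because their contacts have done so. Network coordination games with noisy best responses are a standard model of this process [2], [3]. Data collection usually begins only after a trend has been noticed, so its early history has to be inferred from a later snapshot.

Berry and Subramanian [1] posed this inference problem for network games. For a fixed network and vanishing noise, they reduced the search for the most likely first mover to a shortest path problem on exponentially many states. They asked for methods that scale to large networks and for a treatment of unknown networks and pay-offs. They also noted that the snapshot must be taken well before the process mixes. This raises a basic question: how much of the past does a snapshot of a large network game determine?

At fixed noise, a large sparse network produces many spontaneous adoptions, which mask any single first mover. We therefore allow an arbitrary set of early adopters and estimate their share in a given group of $N$ agents, such as a region or an age class. The *horizon* is the latest observation time at which this can be done in the worst case.

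Our main result is that the horizon has a phase transition at coupling $b=4$. Below this value it is polylogarithmic in $N$, and above it the horizon is of order $\log\log N$. The worst-case mixing time moves in the opposite direction, from logarithmic to exponential in the network size [18]. The past can become unrecoverable while $N/\operatorname{polylog}N$ agents have yet to revise their initial action even once.

The estimator takes linear time. If $O(\log N)$ later snapshots are available at prescribed times, it needs neither the network nor the pay-offs, only a bound on the degree or the coupling. Under such a bound and for fixed $t$, it also identifies individual trendsetters from logarithmically many repeated diffusions.

Source detection was first studied for epidemics [5]. For sequential threshold dynamics, deciding whether one seed can explain a snapshot is NP-hard [4], and so is approximating snapshot probabilities in the SIR model [6]. A different recoverability transition, for growing networks, appears in [7].

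The closest technical precedent is due to Wild and Alhambra [8]. They show that local observables of bounded-degree quantum systems are analytic in a strip around the time axis. They then continue these observables forward at doubly exponential cost, using a logarithmic map from [9]. We continue backward, allow unbounded degrees, and widen the strip to a sector under Dobrushin's condition [11]. Our scale of norms is of Ovsyannikov type (compare [10]), and the estimator is a local inverse in the spirit of [13].

Continuation along a strip is known to be ill-conditioned [12], but this does not limit an observer who sees every agent and knows the game. Our impossibility proof instead uses moment-matching priors [14], built from a Blaschke product as in Newman's work on Müntz polynomials [15].

## II. COORDINATION GAMES WITH LOGIT RESPONSES

We use the model of [1]. The agents are the $n$ vertices of an undirected graph $(V,E)$ with degrees $d_i$ and maximum degree $\Delta$. Each agent plays the status quo $A$ or the innovation $B$. A link pays each endpoint $v_A$ if both play $A$, pays $v_B$ if both play $B$, and pays nothing otherwise, where $0<v_A<v_B$. We write $x_i=1$ if agent $i$ plays $B$, and $x_i=0$ otherwise.

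Agents revise their actions at the rings of independent rate-one Poisson clocks, using the logit rule with parameter $\beta$. Put
$$J=\beta(v_A+v_B),\qquad q=\frac{v_A}{v_A+v_B}\in(0,\tfrac12),\qquad \ell(u)=\frac1{1+e^{-u}}.$$
A revising agent $i$ chooses $B$ with probability
$$p_i(x)=\ell\Big(J\Big(\sum_{j\sim i}x_j-qd_i\Big)\Big).$$
The case $\beta=\infty$ is defined as the limit. We call $J\Delta$ the *coupling* of the game.

Let $X^t$ be the state at time $t$, and let $\partial_if(x)=f(x^{i\to1})-f(x^{i\to0})$. The generator is
$$Qf=\sum_i(p_i-x_i)\,\partial_if,$$
so $\mathbb E_xf(X^t)=e^{tQ}f(x)$. The *early adopters* are the agents with $X_i^0=1$. For a group $\Gamma\subseteq V$ of size $N$, the adoption share is $\bar x_\Gamma=N^{-1}\sum_{i\in\Gamma}x_i$.

## III. INFERRING EARLY ADOPTION

An estimator knows the game, $\Gamma$ and $t$, observes $X^t$, and may be randomized. Define
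$$R_b(N,t)=\sup_{\substack{\text{games with }J\Delta\le b\\ |\Gamma|=N}}\ \inf_{\hat y}\ \sup_{x}\ \mathbb E_x\big|\hat y(X^t)-\bar x_\Gamma\big|.$$
The horizon at accuracy $\varepsilon$ is
$$T_\varepsilon(N,b)=\sup\{t\ge0:R_b(N,t)\le\varepsilon\}.$$

**Theorem 1:** Fix $b$ and $\varepsilon$.

(i) If $0<b<4$ and $0<\varepsilon<1/2$, there is $\gamma=\gamma(b)>0$ such that, for all large $N$,
$$(\log N)^\gamma\le T_\varepsilon(N,b)\le2\log N .$$

(ii) If $b>4$ and $0<\varepsilon<\frac12\sqrt{1-4/b}$, there are $c,C>0$ such that, for all large $N$,
$$c\log\log N\le T_\varepsilon(N,b)\le C\log\log N .$$

See Appendix I. The theorem combines an estimator and an impossibility result, which we describe in turn.

### A. Estimation by forward simulation

We treat two classes of games, each with its own exponent $\Lambda(t)$.

- **Class (G):** games with $\min(\Delta,J\Delta)\le\kappa$, where $\kappa\ge1$. Here $\Lambda(t)=e^{C_0\kappa(t+1)}$ for an absolute constant $C_0$. This class includes all networks of degree at most $\kappa$ at every $\beta\in[0,\infty]$.
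- **Class (W):** games with $J\Delta\le b$, where $b<4$. Here $\Lambda(t)=(t+2)^{C(b)}$, and we set $\kappa=4$.

The constants are taken sufficiently large, and in particular $\Lambda(t)\ge2\kappa(t+1)$. The next theorem says that one linear filter undoes the dynamics, in expectation, for an entire class.

**Theorem 2:** Fix class (G) or (W), $t\ge0$ and $0<\eta\le1$. There are explicit times $t_1,\dots,t_m\in[t,t+1]$ and real weights $c_1,\dots,c_m$ with
$$m\le\Lambda(t)\log(2/\eta),\qquad \sum_j|c_j|\le(2/\eta)^{\Lambda(t)},$$
such that for every game in the class, every initial state $x$ and every agent $i$,
$$\Big|\sum_jc_j\,\mathbb E_xX_i^{t_j}-x_i\Big|\le\eta .$$

See Appendix II. Given the snapshot, we simulate the game from it for one more unit of time and give agent $i$ the score $\sum_jc_jX_i^{t_j}$. By the Markov property, the simulated continuation has the same law as the real one. Averaging the scores over a group gives the following.

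**Corollary 1:** In either class, for every group of size $N$ and every $s\in[0,t]$, there is an estimator $\hat y_s$ based on $X^t$ such that, for every initial state $x$,
$$\big(\mathbb E_x|\hat y_s-\bar X^s_\Gamma|^2\big)^{1/2}\le3N^{-1/(6\Lambda(t-s))}.$$
It uses $O(n+|E|)$ expected real-arithmetic operations. If instead the group's share is observed at $O(\log N)$ prescribed times in $[t,t+1]$, the same bound is attained knowing only the class.

Thus each point of the group's past adoption curve can be estimated. Averaging over repeated diffusions gives information about individuals.

**Corollary 2:** In either class, suppose that $k$ independent diffusions on a known game have initial states drawn from an unknown distribution $\nu$. Each is observed once, at time $t$. Let $\eta,\delta\in(0,1)$ and
$$k\ge2\eta^{-2}(2/\eta)^{2\Lambda(t)}\log(2n/\delta).$$
With probability at least $1-\delta$, the average score of every agent $i$ is within $2\eta$ of $\nu(x_i=1)$. In particular, if the same set of agents starts every diffusion, taking $\eta=1/5$ and rounding recovers that set exactly.

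See Appendix III for both corollaries.

### B. Indistinguishable histories

Fix $b>4$. In a large clique with coupling $b$, the adoption share approximately follows
$$y'=F_q(y),\qquad F_q(y)=\ell(b(y-q))-y .$$
On $(0,1)$, $F_q$ has the same sign as
$$G_q(y)=b(y-q)-\log\frac y{1-y}.$$
The function $G_q$ increases between the points $y_{1,2}=\frac12\big(1\mp\sqrt{1-4/b}\big)$ and decreases elsewhere. Define $q_c\in(0,\frac12)$ by $G_{q_c}(y_1)=0$. Since $G_q(\frac12)>0$, we have three facts.

- $F_q$ has a largest zero $y_+(q)\in(y_2,1)$, at which $F_q'<0$ and $G_q'<0$.
- If $q\ge q_c$, the next zero is $y_-(q)\in[y_1,\frac12)$, and $F_q>0$ between the two. Also $y_-(q_c)=y_1$.
- If $q<q_c$, then $F_q>0$ on $[0,y_+(q))$.

**Theorem 3:** Fix $b>4$, $q_0\in[q_c,\frac12)$ and $\varepsilon>0$, and write $y_\pm=y_\pm(q_0)$. There is a constant $C$ such that the following holds for all large $N$. There exist a game with $J\Delta=b$ and $q=q_0$ on disjoint cliques of size at most $(\log N)^C$, a group $\Gamma$ of $N$ agents, and initial distributions $\nu_0,\nu_1$ such that:

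(i) $\nu_0(\bar x_\Gamma\le y_-+\varepsilon)\ge1-\varepsilon$ and $\nu_1(\bar x_\Gamma\ge y_+-\varepsilon)\ge1-\varepsilon$;

(ii) the two laws of the whole trajectory $(X^t)_{t\ge C\log\log N}$ are within total variation distance $1/N$.

If $q_0=q_c$, one may instead use thresholds $q=q_N\to q_c$ and arrange that, under both distributions, every clique was started by a single first mover at an independent random date before time $0$.

See Appendix IV. The idea is that a clique near equilibrium remembers its launch date only through a sparse family of decaying modes. A long, slow start leaves room to choose two very different distributions of launch dates that agree on all these modes.

### C. Example

Take $b=16$. Then $q_c\approx0.232$, which corresponds to $v_B/v_A\approx3.3$. We have $y_-\approx0.067$ and $y_+>0.999$. Think of the cliques as towns, each started by one trendsetter.

Theorem 3 gives two distributions of launch dates. With high probability, fewer than 7% of the agents had adopted at time $0$ under the first, and more than 99% had adopted under the second. An observer who knows the game and records every action from time $C\log\log N$ onward identifies the scenario with probability at most $\frac12+\frac1{2N}$, given equal priors.

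When that observation begins, about $N/(\log N)^C$ agents have had no opportunity to revise since time $0$.

## IV. CONCLUSIONS

For logit coordination games, the worst-case horizon for estimating early adoption shares falls from $(\log N)^{\Theta(1)}$ to $\Theta(\log\log N)$ as the coupling bound crosses $4$. A linear-time estimator reaches both scales. Above the threshold, unlimited computation can therefore extend its worst-case horizon by only a constant factor.

The best exponent in Theorem 1(i) and the case $b=4$ remain open. The networks in Theorem 3 have polylogarithmic degree. For bounded degree and low noise we have shown that times of order $\log\log N$ can be reached, but not that this is optimal.

## APPENDIX I
## PROOF OF THEOREM 1

By Corollary 1 with $s=0$, we have $R_b(N,t)\le\varepsilon$ whenever
$$\Lambda(t)\le\frac{\log N}{6\log(3/\varepsilon)}.$$
Class (W) gives the lower bound in (i), and class (G) with $\kappa=b$ gives the lower bound in (ii).

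For the upper bounds, we may assume that estimators take values in $[0,1]$. Suppose two initial distributions have mean shares differing by $D$, while their snapshots are within total variation distance $\tau$. The two means of any estimator then differ by at most $\tau$, so
$$2R_b(N,t)\ge D-\tau .$$

For (i), take $N$ isolated agents, started from all $A$ or from all $B$. The two processes can be coupled to agree once every clock has rung. Hence $D=1$ and $\tau\le Ne^{-t}$. For large $N$, the risk exceeds $\varepsilon$ at all $t\ge2\log N$.

For (ii), apply Theorem 3 with $q_0=q_c$ and accuracy $\varepsilon'$. Since $y_+-y_->y_2-y_1$, we get $D\ge\sqrt{1-4/b}-4\varepsilon'$ and $\tau\le1/N$ for all $t\ge C\log\log N$. Taking $\varepsilon'$ small completes the proof. ∎

## APPENDIX II
## PROOF OF THEOREM 2

Put $a=1/(132\kappa)$. We first bound the dynamics at complex times.

**Lemma 1:** In both classes, $\|e^{zQ}x_i\|_\infty\le4$ whenever $z\in\mathbb C$ is within distance $2a$ of $[0,\infty)$. In class (W), there is $\omega=\omega(b)\in(0,1)$ such that the same bound holds whenever $|\arg(z+a)|\le\omega\pi/2$.

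*Proof:* For $S\subseteq V$ let $\partial_S=\prod_{i\in S}\partial_i$. For complex-valued $f$ and $r\ge0$, define
$$\|f\|_r=\sum_{S\subseteq V}r^{|S|}\|\partial_Sf\|_\infty,\qquad \|f\|_r'=\frac d{dr}\|f\|_r=\sum_i\|\partial_if\|_r .$$
The last equality uses $\partial_i\partial_i=0$. The discrete product rule is
$$\partial_S(fg)(x)=\sum_{T\subseteq S}(\partial_Tf)(x^{S\setminus T\to0})\,(\partial_{S\setminus T}g)(x^{T\to1}).\tag{1}$$
It implies $\|fg\|_r\le\|f\|_r\|g\|_r$. Set
$$\rho(r)=\max_i\sum_{T\ne\emptyset}r^{|T|}\|\partial_Tp_i\|_\infty .$$
Since $p_i$ does not depend on $x_i$, we have $\|p_i-x_i\|_r\le1+r+\rho(r)$. Therefore
$$\|Qf\|_r\le3\|f\|_r'\qquad\text{if }r\le1\text{ and }\rho(r)\le1.\tag{2}$$

Because $|\ell|\le1$ on the strip $|\operatorname{Im}u|\le\pi/2$, Cauchy's estimate gives $|\ell^{(k)}|\le k!$ on the real line. Thus $\|\partial_Tp_i\|_\infty\le\min(2^k,J^kk!)$ when $|T|=k$. Only subsets of the neighborhood of $i$ contribute, and at most $\Delta^k/k!$ of them have size $k$. Hence
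$$\sum_{|T|=k}\|\partial_Tp_i\|_\infty\le\min\{(2\Delta)^k,(J\Delta)^k\}\le(2\kappa)^k.\tag{3}$$

*The strip.* Let $r_0=1/(4\kappa)$, so that $\rho(r_0)\le1$ by (3). Convexity in $r$ gives $\|f\|_r'\le\|f\|_{r+u}/u$ for $u>0$. Applying (2) $k$ times with $u=r_0/k$, we get
$$\|Q^kx_i\|_\infty\le(3k/r_0)^k\|x_i\|_{r_0}\le2(33\kappa)^kk!.$$
So $\|e^{wQ}x_i\|_\infty\le4$ for $|w|\le1/(66\kappa)=2a$. For real $u\ge0$, the operator $e^{uQ}$ contracts the supremum norm. This proves the first claim.

*The sector.* We apply $\partial_S$ to $Qf=\sum_i(p_i-x_i)\partial_if$. Each $i\in S$ contributes $-\partial_Sf$. For $i\notin S$ we use (1). The terms with $T=\emptyset$ sum to $Q_S\partial_Sf$, where $Q_S$ is the generator with the agents of $S$ frozen at $A$.

For $0<\tau\le1/n$, the matrix $(1-\tau|S|)I+\tau Q_S$ is nonnegative and has row sums $1-\tau|S|$. Consequently, in any game,
$$\|\partial_S(f+\tau Qf)\|_\infty\le(1-\tau|S|)\|\partial_Sf\|_\infty+\tau\sum_{i\notin S}\sum_{\emptyset\ne T\subseteq S}\|\partial_Tp_i\|_\infty\|\partial_{S\setminus T}\partial_if\|_\infty.\tag{4}$$
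Multiplying by $r^{|S|}$ and summing over $S$ gives
$$\|f+\tau Qf\|_r\le\|f\|_r-\tau\,(r-\rho(r))\,\|f\|'_r.\tag{5}$$

In class (W), the bound $\ell'\le1/4$ and (3) give, for $br<1$,
$$\rho(r)\le\frac{br}4+\frac{(br)^2}{1-br}.$$
Since $b<4$, we can fix $r,\xi\in(0,1)$, depending only on $b$, with $r-\rho(r)\ge3\xi$.

Suppose $\operatorname{Re}w=1$ and $|\operatorname{Im}w|\le\xi$. Then (2) and (5) give $\|f+\tau wQf\|_r\le\|f\|_r$. Iterating and letting $\tau\to0$ yields
$$\|e^{zQ}x_i\|_\infty\le\|x_i\|_r\le2\qquad\text{for }|\operatorname{Im}z|\le\xi\operatorname{Re}z .$$

Finally, choose $\omega$ with $\tan(\omega\pi/2)=\xi/2$, and let $|\arg(z+a)|\le\omega\pi/2$. If $\operatorname{Re}z\ge a$, then $z$ lies in the sector just treated. Otherwise $|z|\le2a$, and the first claim applies. ∎

We now construct the filter. On the half-plane $\operatorname{Re}\zeta>0$, define a map $\chi$, together with a number $D\ge1$, by
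$$\chi(\zeta)=t+a\log\zeta,\quad D=e^{t/a}\qquad\text{in class (G)},$$
$$\chi(\zeta)=(t+a)\zeta^\omega-a,\quad D=(1+t/a)^{1/\omega}\qquad\text{in class (W)}.$$
In both cases $\chi(1/D)=0$, and $\chi$ maps $[1,1+1/(8D)]$ into $[t,t+1]$.

The map $\chi$ sends the disc $|\zeta-1|\le1-1/(2D)$ into the region of Lemma 1. In class (G) this holds because $\operatorname{Re}\chi\ge-a\log2$ and $|\operatorname{Im}\chi|\le a\pi/2$ on the disc. In class (W) it holds because $|\arg\zeta|<\pi/2$. So the holomorphic function
$$\Psi(\zeta)=(e^{\chi(\zeta)Q}x_i)(x)$$
is bounded by $4$ on the disc, and $\Psi(1/D)=x_i$.

For $1\le j\le m$, take
$$\zeta_j=1+\frac j{8mD},\qquad t_j=\chi(\zeta_j),\qquad c_j=\prod_{k\ne j}\frac{1/D-\zeta_k}{\zeta_j-\zeta_k}.$$
Hermite's remainder formula, integrated over the boundary of the disc, reads
$$\Psi(1/D)-\sum_jc_j\Psi(\zeta_j)=\frac1{2\pi\mathrm i}\oint\frac{\Psi(\zeta)}{\zeta-1/D}\prod_j\frac{1/D-\zeta_j}{\zeta-\zeta_j}\,d\zeta .$$
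On this boundary,
$$|\zeta-1/D|\ge\frac1{2D},\qquad |1/D-\zeta_j|\le1-\frac7{8D},\qquad |\zeta-\zeta_j|\ge1-\frac5{8D}.$$
The remainder is therefore at most $8De^{-m/(4D)}$. This is at most $\eta$ for $m=\lceil4D\log(8D/\eta)\rceil$. Moreover,
$$\sum_j|c_j|\le\sum_j\frac{(8mD)^{m-1}}{(j-1)!\,(m-j)!}=\frac{(16mD)^{m-1}}{(m-1)!}\le(44D)^m .$$

We have $m\log(44D)\le CD^2\log(2/\eta)$ for an absolute constant $C$. In both classes $CD^2\le\Lambda(t)$ once the constants in $\Lambda$ are large enough. ∎

## APPENDIX III
## PROOFS OF COROLLARIES 1 AND 2

Let $f=\bar x_\Gamma$, and let $v(u)$ be the vector with entries $v_j(u)=\|\partial_je^{uQ}f\|_\infty$. The matrix $(\|\partial_jp_i\|_\infty)_{i,j}$ has row and column sums at most $\Delta\min(1,J)\le\kappa$. Its Euclidean operator norm is therefore at most $\kappa$. Iterating (4) with $|S|=1$ and letting $\tau\to0$ gives
$$\|v(u)\|_2\le e^{\kappa u}\|v(0)\|_2=e^{\kappa u}/\sqrt N .$$

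Each agent flips at rate at most one, and a flip of $j$ at time $s$ changes the martingale $e^{(u-s)Q}f(X^s)$ by at most $v_j(u-s)$. Hence
$$\operatorname{Var}_xf(X^u)\le\int_0^u\|v(u-s)\|_2^2\,ds\le e^{2\kappa u}/N .$$

To prove Corollary 1, it suffices by the Markov property to treat $s=0$. Write $\Lambda=\Lambda(t)$ and $\eta=2N^{-1/(6\Lambda)}$. If $\eta>1$, the claim is trivial. Otherwise let $\hat y$ be $\sum_jc_jf(X^{t_j})$, clipped to $[0,1]$. By Theorem 2 and Minkowski's inequality, its root mean square error is at most
$$\eta+(2/\eta)^\Lambda e^{\kappa(t+1)}N^{-1/2}\le\eta+(2/\eta)^{2\Lambda}N^{-1/2}=\eta+N^{-1/6}\le3N^{-1/(6\Lambda)}.$$

Here $m\le\frac16\log N$. Simulating one unit of time while tracking the share takes $O(n+|E|)$ expected operations, and computing the weights takes $O(m^2)$. The times and weights do not depend on the game within its class, which gives the last assertion of Corollary 1.

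For Corollary 2, each score has absolute value at most $(2/\eta)^{\Lambda}$, and its mean is within $\eta$ of $\nu(x_i=1)$. Hoeffding's inequality and a union bound over the agents finish the proof. ∎

## APPENDIX IV
## PROOF OF THEOREM 3

We begin with a lemma that cancels many exponential modes by a small perturbation of a probability density.

**Lemma 2:** Let $\lambda_j$ be finitely many positive numbers with $\sum_j1/\lambda_j\le S$. For $W>0$, let $\psi(s)=W^{-2}se^{-s/W}$ on $[0,\infty)$. There is a real function $g$ on $[0,\infty)$ such that
$$\int g=0,\qquad\int|g|\le\frac{4S}W,\qquad\int s^2g^2\le\frac{9S^2}W,$$
and $\int(\psi+g)(s)\,e^{-\lambda_js}\,ds=0$ for every $j$.

*Proof:* Let $\mathcal B(z)=\prod_j(\lambda_j-z)/(\lambda_j+z)$. Define $g$ by its Laplace transform
$$\hat g(z)=\frac{\mathcal B(z)-1}{(1+Wz)^2}.$$
This is a real, strictly proper rational function with poles in the open left half-plane. So $g$ is real and decays exponentially. We have $\hat g(0)=0$. The transform of $\psi+g$ is $\mathcal B(z)/(1+Wz)^2$, which vanishes at each $\lambda_j$.

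On the imaginary axis $|\mathcal B|=1$ and $|\mathcal B'|\le2S$, so $|\mathcal B(z)-1|\le2S|z|$. It follows that on this axis
$$|\hat g(z)|\le\frac{2S|z|}{1+W^2|z|^2},\qquad|\hat g'(z)|\le\frac{6S}{1+W^2|z|^2}.$$
Plancherel's theorem gives $\int g^2\le S^2/W^3$ and $\int s^2g^2\le9S^2/W$. By the Cauchy–Schwarz inequality,
$$\Big(\int|g|\Big)^2\le\int_0^\infty\frac{ds}{W^2+s^2}\int(W^2+s^2)g^2\le\frac{5\pi S^2}{W^2}\le\frac{16S^2}{W^2}.\qquad∎$$

It suffices to prove the theorem for small $\varepsilon$, with $6\varepsilon$ in place of $\varepsilon$ in (i). Put
$$K=\lceil3\log N\rceil,\qquad M=K^\alpha,\qquad\delta=K/\sqrt M,\qquad U=e^{2K},$$
where the integer $\alpha\ge4$ is fixed in Step 2. Throughout, $N$ is large. Constants may depend on $b,q_0,\varepsilon$, but not on $\alpha$ or $N$, and they are uniform for $q$ near $q_0$.

A *town* is a clique on $M$ agents with $J=b/(M-1)$. Its number of adopters is a birth–death chain with rates
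$$r_k^+=(M-k)\,\ell\big(b(\tfrac k{M-1}-q)\big),\qquad r_k^-=k\Big(1-\ell\big(b(\tfrac{k-1}{M-1}-q)\big)\Big).$$
Let $Y_s$ be its adoption share at time $s$ after launch, and let $\mu_s$ be the law of $MY_s$.

Write $y_*=y_+(q)$, and let $\phi_s$ be the flow of $F_q$. The function $F_q$ is $b$-Lipschitz. Since $F_q'(y_*)<0$, there are small constants $\rho_0,\theta\in(0,1)$ such that
$$|\phi_s(y)-y_*|\le(1-\theta)^s|y-y_*|\qquad\text{for }|y-y_*|\le\rho_0,\ s\ge0.\tag{6}$$
Let $I=\{k:|k/M-y_*|\le3\delta/\theta\}$.

*Step 1: The spectrum near equilibrium.* Restrict the chain to $I$ by suppressing jumps out of $I$. Let $\tilde Q$ be its generator, $\pi$ its reversible law, and $\lambda_j$ the nonzero eigenvalues of $-\tilde Q$. We claim that
$$\sum_j1/\lambda_j\le C_1\log K.\tag{7}$$

On functions modulo constants, the numbers $1/\lambda_j$ are the eigenvalues of the variance relative to the Dirichlet form $\sum_k\pi_kr_k^+(f(k+1)-f(k))^2$. The step functions $\mathbf 1_{>k}$ form an orthogonal basis for the Dirichlet form. Taking the trace in this basis gives the eigentime identity [16]
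$$\sum_j\frac1{\lambda_j}=\sum_{k,k+1\in I}\frac{\pi(\le k)\,\pi(>k)}{\pi_k\,r_k^+}.\tag{8}$$

On $I$ we have $r_k^+\ge cM$ and
$$\frac{\pi_{k+1}}{\pi_k}=\frac{M-k}{k+1}\,e^{b(k/(M-1)-q)}=\exp\big(G_q(k/M)+O(1/M)\big).$$
Recall that $G_q(y_*)=0$ and $G_q'(y_*)<0$. Put $d=k-My_*$, and consider three ranges.

- If $d\ge\sqrt M$, every ratio $\pi_{l+1}/\pi_l$ with $l\ge k$ is at most $e^{-cd/M}$. Hence $\pi(>k)/\pi_k\le CM/d$.
- If $d\le-\sqrt M$, the symmetric argument gives $\pi(\le k)/\pi_k\le CM/|d|$.
- For $|d|\le\sqrt M+1$, the values $\pi_k$ are within a constant factor of one another. Together with the two tail bounds, this gives $1/\pi_k\le C\sqrt M$.

Each term of (8) is thus at most $C/\max(|d|,\sqrt M)$. Summing over $|d|\le3K\sqrt M/\theta$ proves (7). The constant $C_1$ does not depend on $\alpha$.

*Step 2: A slow start.* Set
$$S=C_1\log K,\qquad W=4S/\varepsilon,\qquad T=2W/\varepsilon .$$
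Fix $\alpha\ge4$ with $\alpha/2-1>8bC_1/\varepsilon^2$. Then $e^{bT}\delta\to0$.

We choose $q$ and $y_0$ so that $y(s)=\phi_s(y_0)$ is increasing and $y(T)=y_-+\varepsilon$.

- For the main assertion, take $q=q_0$. Obtain $y_0\in(y_-,y_-+\varepsilon)$ by running the flow backward from $y_-+\varepsilon$ for time $T$. Launch the town with $\lceil My_0\rceil$ adopters.
- For the single-first-mover assertion, take $y_0=0$ and launch with one adopter. For $q<q_c$, the travel time $\int_0^{y_-+\varepsilon}dy/F_q(y)$ is finite, continuous and increasing in $q$. It diverges as $q\uparrow q_c$, because the Lipschitz function $F_{q_c}$ vanishes at $y_-$. Choose $q=q_N$ to make it equal to $T$. Then $q_N\to q_c$.

In both cases $|Y_0-y_0|\le1/M$. We choose the initial adopters uniformly at random, so the town's configuration is always uniform given its count.

The drift $F_q$ is bounded below by a positive constant on $[y_-+\varepsilon,\,y_*-\rho_0/2]$. So there is an integer $j_0=T+O(1)$ with $|y(j_0)-y_*|\le\rho_0/2$.

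*Step 3: The town follows the flow.* We use the standard fluid-limit argument [17]. The process $Y$ has drift $F_q(Y)+O(1/M)$, jumps of size $1/M$, and total jump rate at most $M$. By the exponential martingale inequality, over a unit interval its martingale part moves by more than $u\le1$ with probability at most $2e^{-Mu^2/4}$.

Take $u=\delta e^{-b}/2$. Gronwall's inequality and a union bound show that the event
$$\mathcal E=\big\{|Y_{j+s}-\phi_s(Y_j)|\le\delta\text{ for all integers }0\le j\le2U\text{ and all }s\in[0,1]\big\}$$
fails with probability at most $CUe^{-cK^2}\le e^{-K}$.

On $\mathcal E$, induction over unit intervals gives $|Y_s-y(s)|\le Ce^{bs}\delta$, which is $o(1)$ for $s\le T+O(1)$. Hence
$$Y_s\le y_-+2\varepsilon\qquad(0\le s\le T),\tag{9}$$
and $|Y_{j_0}-y_*|\le\rho_0$. From time $j_0$ on, (6) gives
$$|Y_{j+1}-y_*|\le(1-\theta)|Y_j-y_*|+\delta .$$
The sequence stays within $\rho_0$ of $y_*$ because $\delta\le\theta\rho_0$.

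Put $t_0=j_0+\lceil\theta^{-1}\log(1/\delta)\rceil$. As $\alpha$ is now fixed, $t_0=O(\log\log N)$. At integer times from $t_0$ on, the distance to $y_*$ is at most $2\delta/\theta$, and between them it is at most $3\delta/\theta$. Thus on $\mathcal E$,
$$MY_s\in I\qquad(t_0\le s\le2U).\tag{10}$$

Let $\tilde\mu$ be $\mu_{t_0}$ with its mass outside $I$ moved to a point of $I$. Couple the original and restricted chains until the original chain leaves $I$. By (10),
$$\|\mu_{t_0+s}-\tilde\mu e^{s\tilde Q}\|_1\le2e^{-K}\qquad(0\le s\le2U-t_0).\tag{11}$$

*Step 4: Two distributions of launch dates.* Apply Lemma 2 to the eigenvalues from Step 1, and put $\sigma=\psi+g$. Then $\int|g|\le\varepsilon$. The density $\psi$ has mean $2W$, so Markov's inequality and the Cauchy–Schwarz inequality give
$$\int_U^\infty|\sigma|\le\frac{2W}U+\frac{3S}{\sqrt{WU}}=O(e^{-K}\log K).\tag{12}$$

By reversibility, $\tilde\mu e^{s\tilde Q}=\pi+\sum_je^{-\lambda_js}w_j$ for fixed vectors $w_j$. Lemma 2 therefore gives, for every $u\ge0$,
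$$\int_0^\infty\sigma(s)\,\tilde\mu e^{(s+u)\tilde Q}\,ds=\pi .\tag{13}$$

For a function $f$ on $[0,\infty)$, let $f^\to(s)=f(s-t_0)\mathbf 1_{s\ge t_0}$ be its shift by $t_0$. Using (13) with $u=0$ and $u=t_0$, together with (11) and (12), we obtain
$$\Big\|\int_0^\infty(\sigma-\sigma^\to)(s)\,\mu_{s+t_0}\,ds\Big\|_1=O(e^{-K}\log K).\tag{14}$$

Let $g_+$ and $g_-$ be the positive and negative parts of $g$, and let $Z=1+\int|g|$. Define
$$f_0=\frac{\psi+g_++g_-^\to}Z,\qquad f_1=\frac{\psi^\to+g_+^\to+g_-}Z .$$
Both are probability densities, and $f_0-f_1=(\sigma-\sigma^\to)/Z$.

Take $\lceil N/M\rceil$ disjoint towns. Let $\Gamma$ consist of $\lfloor N/M\rfloor$ whole towns and as much of the last town as is needed. Under $\nu_e$, for $e\in\{0,1\}$, the towns are independent, and each was launched at time $-s$ with $s$ drawn from $f_e$.

At time $t_0$, a town's count has law $\int f_e(s)\mu_{s+t_0}\,ds$. Given the count, its configuration is uniform under both hypotheses. By (14), the two laws of $X^{t_0}$ are within total variation distance
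$$O(Ne^{-K}\log K)\le1/N .$$
The Markov property extends this bound to the whole later trajectory, which proves (ii).

Finally, $\psi$ puts mass at least $1-\varepsilon$ on $[0,T]$. So $f_0$ puts mass at least $1-2\varepsilon$ on $[0,T]$, and $f_1$ puts mass at least $1-2\varepsilon$ on $[t_0,t_0+T]$. By (9) and (10), the mean share of a town at time $0$ is at most $y_-+5\varepsilon$ under $\nu_0$ and at least $y_+-5\varepsilon$ under $\nu_1$. Since $N/M\to\infty$, Chebyshev's inequality gives (i) with $6\varepsilon$. ∎
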